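# The Critical Degree for Anonymity in the Bitcoin P2P Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Bitcoin nodes relay transactions by diffusion, which delays a message on each link by an independent exponential time. Fanti and Viswanath showed that on an infinite $d$-regular tree, an eavesdropper connected to every node finds the sender with probability bounded away from zero, however large $d$ is. We show that on a finite network of $n$ nodes the degree does matter, and that it acts through a sharp threshold at

$$d_*=\exp\sqrt{\tfrac12\log n\,\log\log n}.$$

On an Erdős–Rényi network of mean degree between $\log^3n$ and $d_*^{1-\varepsilon}$, the optimal probability of detection tends to $1-\log2$, and an efficient attack attains it. Above $d_*^{1+\varepsilon}$, the adversary's posterior for the sender converges in total variation to the uniform distribution on all $n$ nodes. No nearly regular topology achieves this below the threshold. We also find the threshold for an arbitrary rate of eavesdropping, and for randomly placed spies.

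## 1. Introduction

Every Bitcoin transaction is flooded over a peer-to-peer (P2P) network. An observer who finds the node where the flood began can tie a pseudonym to an IP address. Such attacks have been carried out with a single supernode that connects to most servers and records when each one relays a message [3, 15]. Since 2015 the network has relayed messages by *diffusion*, with an independent exponential delay on each link.

Fanti and Viswanath [10] modeled the supernode as an *eavesdropper* with $\theta$ links to every server, and studied it on the infinite $d$-regular tree. They considered the natural remedy of raising the degree. This defeats the estimator that accuses the first node to report, which succeeds with probability about $\theta\log d/d$. It does not defeat their *reporting centrality* estimator, whose guarantee tends to $1-\log2\approx0.307$. They attributed the weakness to the symmetry of the spreading, and suggested breaking that symmetry.

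**Anonymity on finite networks.** As the degree grows, the first reports come from nodes farther and farther from the sender. On a tree, a distant report still shows the direction from which the message came. On a finite network, a report from beyond the diameter may show nothing. However, the eavesdropper receives $n$ timestamps, and many weak clues could add up to a strong one. The tree model cannot tell us whether they do.

### 1.1 Problem and Contributions

We ask how large the degree must be for unmodified diffusion to hide its source from an eavesdropper who knows the network. The answer is governed by

$$\Phi=\frac{\log(d/\theta)\,\log d}{\log\log d}.$$

Diffusion at degree $d$ can hide a sender in a network of up to about $e^{\Phi}$ nodes, and no more. For fixed $\theta$, the equation $\log n=\Phi$ gives $d=d_*^{1+o(1)}$. We prove three results (Table 1).

**(1) An optimal attack at low degree.** If $\log n\ge(1+\varepsilon)\Phi$, an efficient estimator finds the source of a diffusion on a random network with probability tending to $1-\log2$. No estimator does better.

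**(2) A limit for every topology.** On any nearly regular network of any size, the eavesdropper can name $e^{(1+o(1))\Phi}$ suspects that almost always include the source.

**(3) Perfect anonymity at high degree.** If $\log n\le(1-\varepsilon)\Phi$, the source on a random network is asymptotically independent of everything the adversary sees. This is our main result. It shows that a symmetric protocol can be perfectly anonymous at a degree smaller than every power of $n$.

*Table 1: Summary of results for fixed $\theta$. Corollary 5.1 gives the ranges of $d$.*

| | $d\le d_*^{1-\varepsilon}$ | $d\ge d_*^{1+\varepsilon}$ |
|---|---|---|
| **Random network** | Optimal detection probability $\to1-\log2$ (Thm. 3.1) | Posterior $\to$ uniform (Thm. 4.1) |
| **Best nearly regular network** | $o(n)$ suspects (Thm. 3.2) | Posterior $\to$ uniform (Thm. 4.1) |

**Paper Structure.** Section 2 sets out the model. Sections 3 and 4 treat the two sides of the threshold, and Section 5 combines them. Section 6 covers related work and Section 7 concludes. All proofs are in Appendix A.

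## 2. Model and Problem Statement

### 2.1 Network Model

The servers form a graph $G$ on a set $V$ of $n$ nodes. Bitcoin servers choose peers at random, so our main model is the Erdős–Rényi graph in which each pair is an edge independently with probability $\kappa=d/n$. We call this the *random network*.

A graph is *nearly $d$-regular* if all its degrees lie in $[d/2,2d]$. For $d\ge\log^3n$, the random network is nearly $d$-regular with high probability (w.h.p.), meaning with probability $1-o(1)$.

Logarithms are natural. We write $L=\log n$ and $D=\log d$.

### 2.2 Spreading Protocol

The source $v^*$ is uniform on $V$ and is infected at time $0$. An infected node passes the message to each neighbor after an independent exponential delay. We choose the unit of time so that these delays have **mean $d$**. A typical node then infects new nodes at rate about $1$.

Let $X_v$ be the infection time of $v$, and let $I(t)=\{v:X_v\le t\}$. The node that infects $v$ is its *parent*, and the links to parents form the *infection tree*. The *branches* of a vertex in a tree are the components left when it is removed.

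### 2.3 Adversarial Model

The adversary knows $G$, the parameters, and the starting time.

The **eavesdropper adversary** of [10] has $\theta$ links to each node, and records the time $\tau_v$ at which it first hears from $v$. In our units the delays $\tau_v-X_v$ are independent exponentials of rate

$$p=\theta/d.$$

Except in Theorem 3.2, we allow any real $\theta>0$. Values below $1$ describe nodes that relay more slowly to the adversary than to their own chosen peers.

Under the **spy-based adversary** [17], each node is a spy independently with probability $p$. A spy reports at time $\tau_v=X_v$, and other nodes never report. Since we take $p\to0$, it is immaterial whether the source may be a spy.

In both models $\boldsymbol\tau$ denotes all the reports, and we put $\Phi=\log(1/p)\,D/\log D$.

### 2.4 Problem Statement

The *probability of detection* of an estimator $\hat v(G,\boldsymbol\tau)$ is $\mathbb P(\hat v=v^*)$. We call diffusion **perfectly anonymous** if

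$$\mathbb E\,\big\|\mathbb P(v^*\in\cdot\mid G,\boldsymbol\tau)-\mathrm{Unif}(V)\big\|_{TV}\to0 .$$

In that case every list of $o(n)$ suspects misses the source w.h.p. Our goal is to find the degrees at which diffusion is perfectly anonymous, and the optimal probability of detection at lower degrees.

## 3. Analysis of Low Degree

A short calculation explains the form of $\Phi$. By time $s$, about $s^k/k!$ nodes have received the message over exactly $k$ hops. The flood saturates at time about $L$, so the useful reports arrive at times $s=O(L)$. A report carries information only from within about $k=L/D$ hops, since $d^k$ must be below $n$.

For these values, $s^k/k!$ is roughly $D^k$. One of these nodes reports in time if $D^k\ge1/p$, which is the condition $L\ge\Phi$.

### 3.1 Random Networks

Reporting centrality requires a tree. A *reporting center* is a vertex each of whose branches contains fewer than half of the reporting nodes [10]. There is at most one.

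Near the threshold, even the shortest paths between two early reporters can be spurious. We therefore first extract a tree that can be trusted. A node is unlikely to have many disjoint short paths to early reporters unless it was itself infected early.

> **Protocol 1: Certified Reporting Centrality.**
> Set $\sigma=\varepsilon/10$, $s=\sigma L$, $k=\lfloor(1-3\sigma)L/D\rfloor$ and $m=\lceil1/\sigma\rceil$.
>
> 1. For each node $v$, run $m$ rounds of breadth-first search. Each round seeks a path of at most $k$ edges from $v$ to another node $u$ with $\tau_u\le s$. The path must avoid the nodes other than $v$ used by the paths of earlier rounds. Call $v$ *certified* if every round succeeds.
> 2. In the graph induced by the certified nodes, take the component that contains the first reporter.
> 3. Output the reporting center of this component, using the reports received by time $s/8$.
>
> If any step is undefined, output an arbitrary node.

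The running time is $O(n^2d/\varepsilon)$ w.h.p.

**Theorem 3.1.** *Fix $\varepsilon\in(0,1)$. Consider diffusion on the random network under either adversary. Suppose that $\log^3n\le d\le n^{o(1)}$, that $p\to0$, and that*

$$\log n\ge(1+\varepsilon)\Phi .$$

*Then the probability of detection of Protocol 1 tends to $1-\log2$. Every estimator has probability of detection at most $1-\log2+o(1)$.*

(Proof in Section A.2)

The certified set contains $I(s/8)$ and is contained in $I(s)$, which induces a tree. The last step therefore runs on a piece of the true infection tree. For the upper bound, we hand the adversary a snapshot taken before the first report.

### 3.2 Arbitrary Networks

A designer might hope to do better than a random graph. The next theorem limits what any nearly regular design can offer.

**Theorem 3.2.** *Fix $\varepsilon>0$. Let $d\to\infty$ and $\theta\ge1$, with $\log(d/\theta)/\log\log d\to\infty$. On every nearly $d$-regular graph, and for every source, the eavesdropper can compute a list of at most $e^{(1+\varepsilon)\Phi}$ nodes that contains the source w.h.p.*

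(Proof in Section A.3)

The bound does not depend on $n$. Short cycles can slow the spreading, but only by infecting a constant fraction of some node's neighbors. In that case one of those neighbors soon reports.

## 4. Analysis of High Degree

The calculation in Section 3 shows when one attack fails. We now show that at the same point every attack fails.

**Theorem 4.1.** *Fix $\varepsilon>0$. Consider diffusion on the random network under either adversary. Suppose that $d\le n/2$, that $\log d/\log\log n\to\infty$, and that*

$$\log\frac1p\ \ge\ (1+\varepsilon)\,\frac{\log n\,\log\log d}{\log d}+12\log\log n. \tag{1}$$

*Then diffusion is perfectly anonymous.*

*Proof Sketch: (Full proof in Section A.4)* We first remove the late part of the flood by exploring backward from the nodes that report early. This leaves an infection tree on $n/L$ nodes. We tell the adversary the shape and timing of this tree, and the identities of a sparse set of *pinned* nodes. The adversary must then locate the root of a large tree planted in a random graph.

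The adversary can recover many small pieces of this tree, so we cannot compare the graph with pure noise. Instead we bound the information about one vertex at a time, working up from the leaves. A pinned vertex carries $L$ nats. Information from different children adds, and about $D$ nats are lost across each edge. This gives the recursion

$$J_v=\sum_{c\text{ child of }v}\big(J_c-(1-o(1))D\big)_+ .$$

A small exponential moment shows that $J$ vanishes at the root under (1).

We make three remarks about Theorem 4.1.

(1) When $d=n^{o(1)}$, the last term in (1) is negligible, and the condition holds whenever $\log n\le(1-\varepsilon')\Phi$ for a fixed $\varepsilon'>0$. Theorems 3.1 and 4.1 then match to first order.

(2) Suppose $\log\log n\ll\log d\ll\log n$. The two theorems identify the critical fraction of spies, and the critical value of $\theta/d$, as

$$p_*=n^{-(1+o(1))\log\log d/\log d}.$$

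(3) Anonymity against the eavesdropper persists if it can link any fixed number of transactions from one source. Given $G$ and $v^*$, the broadcasts are independent, and total variation distance is subadditive over products.

## 5. Discussion

### 5.1 Comparison: Low vs. High Degree

**Corollary 5.1.** *Fix $\theta\ge1$ and $\varepsilon\in(0,1)$, and consider the eavesdropper adversary.*

1. *If $\log^3n\le d\le d_*^{1-\varepsilon}$, the optimal probability of detection on the random network tends to $1-\log2$.*
2. *If $d_*^{1+\varepsilon}\le d\le n/2$, diffusion on the random network is perfectly anonymous.*
3. *If $d\to\infty$ and $d\le d_*^{1-\varepsilon}$, diffusion is not perfectly anonymous on any sequence of nearly $d$-regular networks.*

(Proof in Section A.5)

The transition is abrupt. Up to the threshold, the limiting probability of detection is the constant predicted by the tree, and raising the degree does not lower it. Past the threshold, the adversary learns nothing.

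These statements are asymptotic, and their error terms decay slowly. They do not give a numerical recommendation for today's network. Nor do they show that a higher degree is a cheaper defense than a change of protocol.

### 5.2 Open Problems

We do not know the probability of detection inside the window $d=d_*^{1+o(1)}$. Our proof of Theorem 4.1 uses independent edges, so uniformly random regular graphs need a further argument. The count in Section 3 suggests that the pre-2015 *trickle* protocol has the same critical degree, but we have not proved this.

## 6. Related Work

**Bitcoin and Anonymity.** The closest work is [10], from which we take the eavesdropper model and reporting centrality. Its theorems concern infinite trees, and for diffusion they bound the optimal probability of detection only from below.

Other work obtains anonymity by changing the protocol. Examples are adaptive diffusion [8], Dandelion [4] and Dandelion++ [9]. Differential privacy against curious nodes has been studied for gossip on complete graphs [1], and for cobra walks and Dandelion on expanders [13]. That guarantee concerns worst-case likelihood ratios, whereas ours concerns total variation. We know of no earlier threshold for the anonymity of unmodified diffusion against an eavesdropper on a finite network.

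**Rumor Source Detection.** Shah and Zaman introduced rumor centrality and found the constant $1-\log2$ for snapshots on trees of large degree [19, 20]. Zhu and Ying [22] analyzed snapshots of independent cascades on Erdős–Rényi graphs. Pinto, Thiran and Vetterli [17] introduced localization from the timestamps of a few observers. Sridhar and Poor [21] treat noisy observations of deterministic cascades on trees and lattices. Ghio et al. [12] study inference from sensors on random networks through belief propagation.

**Planted Trees.** Massoulié, Stephan and Towsley [16] study paths and regular trees planted in sparse random graphs. Devroye, Lugosi and Maitra [7] find the root of a random recursive tree in Erdős–Rényi noise, extending [5]. They filter by degree and then apply a centrality measure. Protocol 1 has the same two-stage design, with a filter based on reports.

Our proof of Theorem 4.1 borrows several ideas. These are exploration from both ends of a path in first-passage percolation [2], smooth min-entropy [18], overlap estimates for spread measures [11], and the leave-one-out (cavity) method.

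## 7. Conclusion

Whether diffusion protects its users depends on how the size of the network compares with $e^\Phi$. On larger random networks, an efficient eavesdropper identifies about 31% of senders. On smaller ones, no eavesdropper can do appreciably better than a uniform guess. Among nearly regular networks, random ones reach perfect anonymity at the lowest possible degree, to first order in the exponent.

## Appendix A. Proofs

Throughout, $n$ and $d$ are assumed sufficiently large.

### A.1 Preliminaries

**Exposing the network.** Give each pair of nodes an independent edge indicator and delay $w$. The *record* at a stopping time $t$ consists of the source, the set $I(t)$, and the infection times and parents of its members.

The record fixes the edges of the infection tree. About any other pair $\{a,b\}$, it says only that the pair is a non-edge or has delay greater than

$$\Delta_{ab}=|\min(X_a,t)-\min(X_b,t)|.$$

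Given the record, these pairs are therefore independent, and $\{a,b\}$ is an edge with probability $\pi(\Delta_{ab})$, where

$$\pi(u)=\frac{\kappa e^{-u/d}}{1-\kappa+\kappa e^{-u/d}}\in[(1-u/d)\kappa,\ \kappa]. \tag{2}$$

In particular, an infected node $a$ infects an uninfected node $b$ at rate

$$\pi(\Delta_{ab})/d\in[(1-t/d)/n,\ 1/n]. \tag{3}$$

It follows that $\mathbb E|I(t)|\le e^t$.

**Thinning.** In a *Yule tree* of rate $\beta$, each individual has children at the times of an independent Poisson process of rate $\beta$.

Suppose each infected node has children at a conditional rate of at least $\beta$. Keep each child with probability $\beta$ divided by the current rate. The kept descendants of any node then form a Yule tree of rate $\beta$. If the bound holds only up to a stopping time, we continue with fictitious children afterward. In the same way, an upper bound on the rates embeds the infection tree in a larger Yule tree.

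**Lemma A.1.** *Let $\beta a>1$. In a Yule tree of rate $\beta$, at least $\frac12(\beta a)^k$ members of generation $k$ are born by time $ka$, except with probability $4/(\beta a-1)$.*

*Proof.* Retain only children born within time $a$ of their parent. This gives a Galton–Watson tree with Poisson$(\beta a)$ offspring. Generation $k$ has mean $(\beta a)^k$ and variance at most $(\beta a)^{2k}/(\beta a-1)$. Apply Chebyshev's inequality. ∎

**Lemma A.2.** *On the random network with $L^3\le d\le n^{o(1)}$, let $f_j$ be the fraction of the first $j$ infected nodes that lie in the largest branch of the source. Let $j$ range over $M\le j\le|I(L)|$. For fixed $\delta\in(0,1/8)$,*

$$\mathbb P(\text{all }f_j\le\tfrac12-\delta)\ge1-\log2-O(\delta)-o(1),$$

$$\mathbb P(\text{all }f_j>\tfrac12)\ge\log2-O(\delta)-o(1).$$

*Here $o(1)$ vanishes as $n\to\infty$ and then $M\to\infty$.*

*Proof.* By (3), up to time $L$ the parent of node $j+1$ is any given earlier node with probability $(1+O(L/d))/j$. After time $L$, continue the tree by uniform attachment.

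The first $M$ nodes form a uniform attachment tree, up to $o(1)$ in total variation. The sizes of the root's branches in that tree are distributed as the cycle lengths of a uniform permutation of $M-1$ points (see [6] for the link with permutations). The expected number of size $i$ is thus $1/i$. Hence $\mathbb P(f_M>x)\le\log(1/x)+o(1)$, with equality for $x>1/2$.

Split the first $M$ nodes into classes: one for each branch, and one for the source. Later nodes join the class of their parent. At step $j$, the vector of class fractions has drift $O(L/(dj))$ in each coordinate, and its conditional variances sum to at most $(j+1)^{-2}$.

The total drift is $O(L^2/d)=o(1)$. By Doob's inequality, no fraction ever moves by $\delta$, except with probability $4/(\delta^2M)$. Branches created after step $M$ lie in the class of the source, whose fraction starts at $1/M$. The claims follow on taking $x=\frac12-2\delta$ and $x=\frac12+\delta$. ∎

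### A.2 Proof of Theorem 3.1

The hypothesis gives $\log(1/p)\le(1-5\sigma)L\log D/D$, so $p=n^{-o(1)}$. Also $k\to\infty$ and $mk=o(s)$. By Markov's inequality, w.h.p. $|I(s)|\le Ln^\sigma$ and $|I(s/8)|\le Le^{s/8}$.

**Part (a): Certified nodes lie in $I(s)$, which induces a tree.** Condition on the record at time $s$. By (2), the expected number of non-tree edges inside $I(s)$ is at most $|I(s)|^2\kappa=o(1)$.

Suppose $v\notin I(s)$ is certified. Cut each of its $m$ paths at the first visit to $I(s)$. The resulting paths are edge-disjoint and use no tree edges. The probability that such paths exist is at most

$$\Big(\sum_{j=1}^k|I(s)|\,n^{j-1}\kappa^j\Big)^m\le\big(2Ln^{\sigma-1}d^k\big)^m\le\big(2Ln^{-2\sigma}\big)^m=o(1/n).$$

A union bound over $v$ completes this part.

**Part (b): Every node of $I(s/8)$ is certified.** By (3), each infected node has children at rate at least $1/2$ while $t\le L$ and $|I(t)|\le n/3$. W.h.p. these conditions hold up to time $s$. Thin to rate $1/2$.

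Call a kept child $u$ of $v$ *useful* if both of the following hold:

- $X_u\le X_v+s/2$;
- some kept descendant $k-1$ generations below $u$ is infected by time $X_u+s/4$, and reports within one unit of time of its infection.

Apply Lemma A.1 with $a=s/(4(k-1))\ge\sigma D/4$. With probability $1-o(1)$, the number of descendants of $u$ in that generation by that time is at least

$$\tfrac12(\sigma D/8)^{k-1}=\exp\big((1-3\sigma-o(1))L\log D/D\big)\gg1/p .$$

Each reports within one unit of time with probability at least $p/2$. So the number of useful children of $v$ is Poisson with mean $(1-o(1))s/4$. It is at most $mk$ with probability $e^{-(1-o(1))s/4}$.

Take a union bound over the first $Le^{s/8}$ infected nodes. W.h.p. every $v\in I(s/8)$ has more than $mk$ useful children. These give more than $mk$ paths of length $k$, disjoint except at $v$, to nodes that report by time $s/8+s/2+s/4+1\le s$. The earlier rounds of Protocol 1 block at most $(m-1)k$ of these paths, so every round succeeds.

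**Part (c): Probability of detection.** Condition on the infection process. Let $g_j$ be the probability that the $j$th infected node reports by time $s/8$, and let $\mu=\sum_jg_j$. Comparison with a Yule tree of rate $1/2$ gives $|I(s/8-1)|\ge n^{\sigma/20}$ w.h.p. Hence $\mu\to\infty$ in probability.

Suppose the first event of Lemma A.2 holds. Each branch of the source then contains at most $(\frac12-\delta)j+M$ of the first $j$ nodes. The sequence $g_j$ is nonincreasing, so summation by parts bounds the expected number of reporters in each branch by $(\frac12-\delta)\mu+M$.

The variances of the branch counts sum to at most $\mu$. By Chebyshev's inequality, w.h.p. every branch count and the total count are within $\delta\mu/4$ of their means. Each branch then has fewer than half of the reporters.

By parts (a) and (b), the component used in Protocol 1 is a subtree of the infection tree containing $I(s/8)$. Its reporting center is therefore $v^*$. Letting $M\to\infty$ and $\delta\to0$ gives probability of detection at least $1-\log2-o(1)$.

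**Part (d): Upper bound.** Fix constants $t$ and $M'$. Since $p\to0$, w.h.p. no node reports by time $t$. On this event, by memorylessness, the law of $\boldsymbol\tau$ given the past depends only on $(G,I(t))$. It therefore suffices to bound estimators that see $(G,I(t))$.

W.h.p. all degrees are $(1+o(1))d$. Consider a set $I$ of $j\le M'$ nodes that induces a tree. An *ordering* of $I$ from $v$ starts at $v$ and has connected initial segments. Let $\mathrm{ord}(v,I)$ be the number of orderings.

The first $i$ nodes of any ordering have $(1+o(1))id$ outgoing edges. Integrating over the infection times gives

$$\mathbb P(I(t)=I\mid G,v^*=v)=(1+o(1))\,c\;\mathrm{ord}(v,I),$$

where $c$ depends only on $j$, $t$ and $d$. The count $\mathrm{ord}(v,I)$ is maximized at a *centroid* of $I$, that is, a vertex whose branches all have at most $j/2$ nodes [19].

The set $I(t)$ induces a tree w.h.p. So every estimator succeeds with probability at most

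$$\mathbb P(v^*\text{ is a centroid of }I(t))+\mathbb P(|I(t)|>M')+o(1).$$

By Lemma A.2, the first term is at most $1-\log2+O(\delta)+\mathbb P(|I(t)|<M)+o(1)$. Let $n$, $M'$, $t$ and $M$ tend to infinity in this order, and then let $\delta\to0$. ∎

### A.3 Proof of Theorem 3.2

Set $a=D/\log D$, $k=\lceil(1+\varepsilon/2)\log(1/p)/\log D\rceil$ and $s=ka$. The list consists of all nodes within $k$ hops of a node that reports by time $2s$.

Each node has children at rate at most $2$, so $|I(2s)|\le e^{5s}$ w.h.p. The size of the list is then at most

$$2e^{5s}(2d)^k=e^{(1+o(1))kD}\le e^{(1+\varepsilon)\Phi}.$$

Let $C(t)$ count the infected nodes within $k$ hops of the source. While $C(t)<d/4$, each infected node at distance less than $k$ from the source has at least $d/4$ uninfected neighbors. It therefore has children at rate at least $1/4$.

By thinning and Lemma A.1, w.h.p.

$$C(s)\ge\min\{d/4,\ \tfrac12(a/4)^k\}\ge\frac1{4p}.$$

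The last step uses $\theta\ge1$ and $\log(a/4)=(1-o(1))\log D$. The probability that none of these nodes reports by time $2s$ is at most $e^{-s/4}=o(1)$. ∎

### A.4 Proof of Theorem 4.1

Set

$$\eta=2L^3/d,\qquad q=pL^7,\qquad h=\lceil L^6\rceil,\qquad S=L^{10}.$$

By hypothesis, $d$ exceeds every fixed power of $L$, and $q\to0$. Call a probability *admissible* if it lies in $[(1-\eta)\kappa,\kappa]$.

#### A.4.1 Reduction to a planted tree

A **scene** on $V$ consists of the following.

- A rooted tree $T$ on a subset of $V$. Each of its vertices is *free* or *pinned*. The root is free, and pinned vertices are leaves. We write $F$ for the set of free vertices.
- A set $Z$ of *decoys*, disjoint from $T$.
- A random graph $\Gamma$ on $V$ with independent edge indicators. The edges of $T$ are present. Every other pair $\{a,b\}$ that meets $F\cup Z$ is present with an admissible probability $\pi_{ab}$. The remaining pairs have arbitrary probabilities.

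We require the decoys to be interchangeable: $\pi_{za}=\pi_{z'a}$ whenever $z,z'\in Z$ and $a\notin\{z,z'\}$.

An observer knows the scene and sees $G=\varphi(\Gamma)$. Here $\varphi$ is an independent uniform permutation of a given set $U\supseteq F\cup Z$ that contains no pinned vertex, and $\varphi$ fixes all other nodes. We call $\varphi(a)$ the *label* of $a$.

We now give the adversary extra information that turns its task into a scene. There are three steps.

**Step 1: A sparse set of exact times suffices.** For the eavesdropper, give each node an independent Poisson process of rate $p$, and let $\tau_v$ be its first point after $X_v$. Let $R$ be the set of nodes with a point in $[0,L^3]$. If every $X_v\le L^3$, then $\boldsymbol\tau$ is determined by the Poisson processes and $(X_r)_{r\in R}$.

For the spy-based adversary, let $R$ be the set of spies. In both cases $R$ is independent of the network and the spreading, and $\mathbb E|R|\le pL^3n$.

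**Step 2: Removing the late phase.** Let $t_1$ be the smaller of $2L$ and the time at which $\lceil n/L\rceil$ nodes are infected. Put $I=I(t_1)$.

Give each edge a second independent delay $w'$, and use these delays after time $t_1$. By memorylessness this does not change the law of the process. For $u\notin I$ we then have $X_u=t_1+\mathrm{dist}_{w'}(I,u)$.

From each $r\in R$, grow a ball in the metric $\mathrm{dist}_{w'}$. Stop when it contains $\lceil L^3\rceil$ nodes or has radius $L^3$. Let $P$ be the union of the balls, and let $U=V\setminus P$.

**Claim A.3.** *W.h.p. $|P|\le qn$, $v^*\in U$, every $X_u\le L^3$, and every ball meets $I$.*

*Proof.* The first statement follows from Markov's inequality. The second follows because $P$ is independent of $v^*$.

By (3), when $j\le n/L$ nodes are infected before time $2L$, the total infection rate is $(1-o(1))j$. Hence $|I|=\lceil n/L\rceil$ w.h.p. By (2) and Chernoff's bound, w.h.p. every $u\notin I$ has at least $d/(2L)$ neighbors in $I$, and all degrees are at most $2d$.

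Condition on $G$, $R$ and the record at time $t_1$. The delays $w'$ are still independent exponentials. The edges from $u$ to $I$ alone give

$$\mathbb P(\mathrm{dist}_{w'}(I,u)>4L^2)\le n^{-2}.$$

A ball grows each time along a uniformly chosen boundary edge. Until it meets $I$, each new node therefore lies in $I$ with probability at least $1/(4L)$. The first $\lceil L^3\rceil$ nodes all miss $I$ with probability at most $e^{-L^2/5}$. Union bounds finish the proof. ∎

On this event, $(X_r)_{r\in R}$ is determined by $t_1$, the infection times of the nodes in $P\cap I$, and the edges and delays $w'$ inside $P$.

**Step 3: The extra information.** Let $\mathcal E$ consist of the Poisson processes (or the spies), the sets $R$ and $P$, and the edge indicators and both delays of all pairs inside $P$.

For $x\in P$, let $e_x\le L^3$ be the maximum of

$$(\text{radius of the ball around }r)-\mathrm{dist}_{w'}(r,x)$$

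over the balls that contain $x$. A given set is the union of the balls exactly when two conditions hold. First, the balls grown inside that set cover it. Second, no edge from a node $x$ in the set to a node outside has $w'\le e_x$, where $e_x$ is computed inside the set.

The first condition and the values $e_x$ depend only on pairs inside the set. Thus, given $\mathcal E$, the other pairs remain independent, and their joint law is invariant under permutations of $U$. A pair in $U$ is an edge with probability $\kappa$, and a pair $\{x,y\}$ with $x\in P$, $y\in U$ is an edge with probability $\pi(e_x)$. The first delays $w$ of these pairs keep their original law.

Give the adversary $\mathcal E$, and the record at time $t_1$ *up to a permutation of $U$*. By Steps 1 and 2, w.h.p. this information determines $\boldsymbol\tau$.

Fix one representative of the record. By invariance, the true record is its image under a uniform permutation $\varphi$ of $U$, and $G=\varphi(\Gamma)$, where $\Gamma$ is the network conditioned on the representative. As in (2), each non-tree pair not inside $P$ is independently an edge of $\Gamma$. Its probability is $\pi(\Delta_{ab})$, or $\pi(e_x+\Delta_{ab})$ if it has an endpoint $x\in P$. These probabilities are admissible.

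Let $T$ consist of the nodes of $I$ that have no proper ancestor in $P$. Those in $P$ are pinned, and the others are free. Let $Z=U\setminus I$. Every edge of the infection tree that meets $F\cup Z$ belongs to $T$, and the nodes of $Z$ are interchangeable.

We have therefore obtained a scene. W.h.p. it has $|Z|=(1-o(1))n$, and $v^*$ is the label of its root.

#### A.4.2 Two estimates

**Lemma A.4.** *Consider two product Bernoulli laws on at most $n$ coordinates, with admissible parameters and likelihood ratio $\rho$. Their total variation distance is $o(1)$. Under either law, $\rho\in[2/3,3/2]$ except with probability $e^{-h}$.*

*Proof.* Under the law in the denominator, $\rho$ is a product of independent factors. Each has mean $1$, lies within $2\eta$ of $1$, and has variance at most $4\eta^2\kappa$. Hence $\mathbb E\rho^2\le e^{4\eta^2d}=1+o(1)$, which gives the first claim.

By Taylor's theorem,

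$$\mathbb E\rho^{\pm10h}\le\exp(O(h^2\eta^2d))=1+o(1).$$

Markov's inequality gives the second claim under this law. Exchanging the two laws gives it under the other. ∎

For a random label $\zeta$ and a $\sigma$-field $\mathcal F$, define the *excess*

$$\mathrm{exc}(\zeta\mid\mathcal F;b)=\mathbb E\sum_y\big(\mathbb P(\zeta=y\mid\mathcal F)-b\big)_+ .$$

By Jensen's inequality, enlarging $\mathcal F$ cannot decrease the excess.

**Lemma A.5.** *Let $\zeta_1,\dots,\zeta_m$ be distinct random labels, with $m\le L^2$, and let $\nu$ be their joint law given $\mathcal F$. Suppose that*

$$\mathrm{exc}(\zeta_j\mid\mathcal F,\zeta_1,\dots,\zeta_{j-1};B_j/n)\le\delta_j\quad\text{for each }j.$$

*Define*

$$\tilde\nu(\mathbf y)=\prod_j\min\{\nu(y_j\mid y_1,\dots,y_{j-1}),\,B_j/n\},\qquad\Pi=\prod_j(1+SB_j/d).$$

1. *We have $\tilde\nu\le\nu$, and the total mass $|\tilde\nu|$ satisfies $\mathbb E(1-|\tilde\nu|)\le\sum_j\delta_j$.*
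2. *Fix $\nu$. Let $\xi_y$ be independent Bernoulli$(\kappa_y)$ variables with $\kappa_y\ge\kappa/2$, and put*
$$A=\sum_{\mathbf y}\tilde\nu(\mathbf y)\prod_j\frac{\xi_{y_j}}{\kappa_{y_j}}.$$
*Then $\mathbb EA=|\tilde\nu|$, and $\mathbb EA^r\le\Pi^{r-1}$ for integers $1\le r\le h$.*

*Proof.* Truncate one coordinate at a time. The expected mass lost at coordinate $j$ is at most $\delta_j$, which proves the first part.

For any set $C$ of at most $mh$ labels, summing out the coordinates from last to first gives

$$\sum_{\mathbf y}\tilde\nu(\mathbf y)\prod_j\Big(1+\frac2\kappa\mathbf 1\{y_j\in C\}\Big)\le\prod_j\Big(1+\frac{2mhB_j}{d}\Big)\le\Pi. \tag{4}$$

Expand $A^r$ as a sum over $r$ tuples. The entries within a tuple are distinct. In the expectation, an entry contributes a factor of at most $2/\kappa$ if it appeared in an earlier tuple, and a factor of $1$ otherwise. Apply (4) to the tuples $r,r-1,\dots,2$ in turn, with $C$ the set of earlier entries. ∎

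#### A.4.3 Information about one vertex

For a pinned vertex $v$ of $T$, put $B_v=n$. For a free vertex, put

$$\Pi_v=\prod_{c\text{ child of }v}(1+SB_c/d),\qquad B_v=\min\{n,S\,\Pi_v\}.$$

The next proposition says that the posterior of a vertex is essentially bounded by $B_v/n$. Let $K=\lceil n/L^3\rceil$ and $\delta_H=\exp(3L^3(H+1)-h)$.

**Proposition A.6.** *Consider a scene with $U=F\cup Z$ and root $v$. Suppose $T$ has height at most $H$, each vertex has at most $L^2$ children, and $|Z|\ge K(H+1)$. Then*

$$\mathrm{exc}(\varphi(v)\mid G;B_v/n)\le\delta_H .$$

*Proof.* We use induction on $H$. Let $c_1,\dots,c_m$ be the children of $v$; the case $H=0$ is the argument below with $m=0$. The claim is trivial if $B_v=n$. So assume that $\Pi:=\Pi_v<n/S$.

**Part (a): Comparing $v$ with decoys.** Let $Y$ consist of $v$ and $K-1$ decoys. Reveal the set $\varphi(Y)$, which cannot decrease the excess. After renaming the labels we may assume that $\varphi(Y)=Y$. Then $\varphi(v)$ is uniform on $Y$, and is independent of the restriction $\psi$ of $\varphi$ to $V\setminus Y$.

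Let $\mathbb P_x$ be the law of $(\psi,G)$ given $\varphi(v)=x$. Let $\mathbb Q$ be the law obtained by turning $v$ into a decoy. That is, every pair at $v$, including each pair joining it to a child, gets the corresponding decoy probability. This law does not depend on the label of $v$.

Write $\xi_{xy}$ for the edge indicators of $G$, and let $z$ be any decoy. Then

$$\frac{d\mathbb P_x}{d\mathbb Q}=\rho_x\prod_{j=1}^m\frac{\xi_{x\psi(c_j)}}{\pi_{zc_j}},$$

where $\rho_x$ is the likelihood ratio of the other pairs at $x$. Let $\mathcal T_x$ be the event $\rho_x\in[2/3,3/2]$. By Lemma A.4, it fails with probability at most $e^{-h}$ under both $\mathbb P_x$ and $\mathbb Q$. On $\mathcal T_x$,

$$\frac{d\mathbb P_x}{d\mathbb Q}\le2N,\qquad\text{where }N=e^{L^3}\ge(2/\kappa)^m. \tag{5}$$

The posterior probability that $\varphi(v)=x$ is $\Lambda_x/\sum_{x'\in Y}\Lambda_{x'}$, where

$$\Lambda_x=\mathbb E_{\mathbb Q}\Big[\frac{d\mathbb P_x}{d\mathbb Q}\,\Big|\,G\Big].$$

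**Part (b): The posterior of the children.** Work under $\mathbb Q$. Let $\nu$ be the law of $(\psi(c_1),\dots,\psi(c_m))$ given $G$.

Let $c_j$ be a free child. Reveal the labels of all nodes except $Z\setminus Y$ and the free vertices in the subtree of $c_j$. After renaming, this leaves a scene with root $c_j$, height at most $H-1$, and at least $KH$ decoys. The revealed labels include those of the other children. By induction and monotonicity of the excess, the hypothesis of Lemma A.5 holds for $c_j$ with bound $B_{c_j}$ and error $\delta_{H-1}$. For a pinned child it holds with error $0$.

Let $\tilde\nu$ be the resulting measure, and let $u\in[0,1]$ be the ratio $\tilde\nu/\nu$ at the true labels of the children. Then

$$\mathbb E_{\mathbb Q}(1-u)=\mathbb E_{\mathbb Q}(1-|\tilde\nu|)\le\delta':=m\,\delta_{H-1}.$$

**Part (c): Separating $\nu$ from the edges at $Y$.** For $y\notin Y$, let $n_y$ be the number of neighbors of $y$ in $Y$. Let $\mathcal G$ be generated by the graph $G-Y$ and the numbers $n_y$.

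Under $\mathbb Q$ the nodes of $Y$ are interchangeable. Given $\mathcal G$ and $\psi$, each $y\notin Y$ therefore has a uniform $n_y$-subset of $Y$ as its neighbors, independently over $y$. The pairs inside $Y$ are independent of everything else. This conditional law does not involve $\psi$, so $\nu$ and $\tilde\nu$ are $\mathcal G$-measurable.

Given $\mathcal G$, each row $(\xi_{xy})_{y\notin Y}$ has independent entries with means $\kappa_y=n_y/K$. The whole array is negatively associated, because uniform subsets of fixed size and independent unions of such families have this property [14]. Consequently, for nonnegative decreasing functions of distinct rows, the expectation of the product is at most the product of the expectations [14].

Let $\mathcal A\in\mathcal G$ be the event that $|\tilde\nu|\ge1/2$ and $|\kappa_y/\kappa-1|\le L^{-3}$ for all $y\notin Y$. Each $n_y$ is binomial given $\psi$, with mean at least $d/(2L^3)$. The inequalities of Markov and Chernoff give

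$$\mathbb Q(\mathcal A^c)\le2\delta'+e^{-h}.$$

On $\mathcal A$, define

$$r_x=\prod_j\frac{\xi_{x\psi(c_j)}}{\kappa_{\psi(c_j)}}\le N,\qquad A_x=\mathbb E_{\mathbb Q}[u\,r_x\mid G]=\sum_{\mathbf y}\tilde\nu(\mathbf y)\prod_j\frac{\xi_{xy_j}}{\kappa_{y_j}}.$$

Since $m\le L^2$, we have $\prod_j\pi_{zc_j}/\kappa_{\psi(c_j)}=1+o(1)$ on $\mathcal A$. Hence

$$\tfrac12r_x\le\frac{d\mathbb P_x}{d\mathbb Q}\le2r_x\qquad\text{on }\mathcal A\cap\mathcal T_x. \tag{6}$$

**Part (d): Numerator and denominator.** Lemma A.5 with $r=h$ gives

$$\mathbb Q(\mathcal A,\ A_x>e\Pi)\le e^{-h}.$$

Given $\mathcal G$, on $\mathcal A$, each $A_x$ is a nonnegative increasing function of row $x$. Its mean is at least $1/2$ and its second moment is at most $\Pi$. Take $\lambda=1/(4\Pi)$. Negative association and the bound $e^{-a}\le1-a+a^2/2$ give

$$\mathbb Q\Big(\mathcal A,\ \sum_xA_x<\frac K4\Big)\le\exp\Big(\frac{\lambda K}4-\frac{\lambda K}2+\frac{\lambda^2K\Pi}2\Big)=e^{-K/(32\Pi)}\le e^{-h}.$$

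The last step uses $\Pi<n/S$.

By (6), on $\mathcal A$,

$$\Lambda_x\ge\tfrac12A_x-\tfrac12N\,\mathbb Q(\mathcal T_x^c\mid G).$$

By Markov's inequality, the subtracted terms sum to more than $K/16$ with probability at most $8Ne^{-h}$. Define the $G$-measurable event

$$\mathcal B_x=\mathcal A\cap\{A_x\le e\Pi\}\cap\Big\{\sum_{x'}\Lambda_{x'}\ge K/16\Big\}.$$

The estimates above show that $\mathbb Q(\mathcal B_x^c)\le2\delta'+9Ne^{-h}$.

**Part (e): Conclusion.** Let $g_x=u\,\mathbf 1_{\mathcal B_x}\mathbf 1_{\mathcal T_x}$. Split the posterior probability of $x$ into two parts by writing $1=g_x+(1-g_x)$ inside $\Lambda_x$. By (6), the first part is

$$\frac{\mathbb E_{\mathbb Q}[\,g_x\,d\mathbb P_x/d\mathbb Q\mid G\,]}{\sum_{x'}\Lambda_{x'}}\le\frac{2e\Pi}{K/16}\le\frac{B_v}n .$$

The excess is therefore at most the expected sum of the second parts. That expectation equals $K^{-1}\sum_x\mathbb E_{\mathbb P_x}(1-g_x)$. By (5),

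$$\mathbb E_{\mathbb P_x}(1-g_x)\le e^{-h}+2N\big(\mathbb E_{\mathbb Q}(1-u)+\mathbb Q(\mathcal B_x^c)\big)\le20N^2(\delta'+e^{-h}).$$

Now $\delta'\le L^2\delta_{H-1}$ and $e^{-h}\le\delta_{H-1}$. The right side is thus at most $e^{3L^3}\delta_{H-1}=\delta_H$. ∎

#### A.4.4 The root

**Proposition A.7.** *Consider a scene with root $v$ and any permitted set $U$. Suppose $T$ has height at most $L^2$, each vertex has at most $L^2$ children, $|Z|=(1-o(1))n$, and $\Pi_v=1+o(1)$. Then $(G,\varphi(v))$ is within total variation $o(1)$ of a pair whose second coordinate is uniform on $V$ and independent of the first.*

*Proof.* We compare four laws of $(G,\varphi(v))$. They differ only in the pairs at $v$.

- $\mathbb P$ is the true law.
- Under $\mathbb P^\circ$, the edges to the children are present, and the other pairs at $v$ have probability $\kappa$.
- Under $\mathbb Q^\circ$, all pairs at $v$ have probability $\kappa$.
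- Under $\mathbb Q$, the vertex $v$ is a decoy.

By Lemma A.4, $\mathbb P$ is within $o(1)$ of $\mathbb P^\circ$, and $\mathbb Q^\circ$ is within $o(1)$ of $\mathbb Q$.

Condition on $\varphi(v)=x$. Under $\mathbb Q^\circ$, the row of $x$ is independent of the other pairs and of $\varphi$. The posterior $\nu$ of the labels of the children thus depends only on $G-x$. The likelihood ratio of $\mathbb P^\circ$ to $\mathbb Q^\circ$ is

$$\Lambda=\sum_{\mathbf y}\nu(\mathbf y)\prod_j\frac{\xi_{xy_j}}\kappa .$$

For each free child, reveal all labels except those of $Z$ and the free vertices in its subtree. Proposition A.6 applies, since $K(L^2+1)\le|Z|$. So Lemma A.5 holds with total error $\delta'\le L^2\delta_{\lfloor L^2\rfloor}=o(1)$.

It gives a variable $A\le\Lambda$ with $\mathbb EA\ge1-\delta'$ and $\mathbb EA^2\le\Pi_v$. As $\mathbb E\Lambda=1$,

$$\mathbb E_{\mathbb Q^\circ}|\Lambda-1|\le\mathbb E(\Lambda-A)+\mathbb E|A-1|\le\delta'+\sqrt{\Pi_v-1+2\delta'}=o(1).$$

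Hence $\mathbb P$ is within $o(1)$ of $\mathbb Q$.

Under $\mathbb Q$, the pair $(G,\varphi(v))$ has the same law as $(G,\varphi(a))$ with $a$ uniform on $Z\cup\{v\}$. Taking $a$ uniform on $V$ instead changes the law by at most $1-|Z|/n=o(1)$. The label $\varphi(a)$ is then uniform on $V$ and independent of $G$. ∎

#### A.4.5 The infection tree satisfies the hypotheses

It remains to check the hypotheses of Proposition A.7 for the scene of Section A.4.1. Condition on $\mathcal E$ and on $v^*\in U$, and assume $|P|\le qn$.

As in (3), a free node infects any given node at rate at most $1/n$. So $T$ can be embedded in the following tree $T^+$, run for time $2L$. Each free individual has free children at rate $1$ and pinned children at rate $q$. Pinned individuals have no children.

The expected number of free individuals in generation $j$ of $T^+$ is $(2L)^j/j!$, and these numbers sum to $n^2$. Each has more than $L^2$ children with probability $n^{-\omega(1)}$. W.h.p., therefore, the height and all numbers of children are at most $L^2$.

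Let $D'=D-23\log L-1=(1-o(1))D$. Define

$$J_v=L\ \ \text{for pinned }v,\qquad J_v=\sum_{c\text{ child of }v}(J_c-D')_+\ \ \text{for free }v.$$

We claim that $B_v\le eS\,e^{J_v}$ for every vertex, and that for free vertices

$$\Pi_v\le e^{J_v+1/L}. \tag{7}$$

The first bound is clear for pinned vertices. If it holds for a child $c$, then

$$1+SB_c/d\le1+L^{-3}e^{J_c-D'}\le(1+L^{-3})\,e^{(J_c-D')_+}.$$

Multiplying over at most $L^2$ children gives (7), and hence the first bound for $v$.

Adding vertices cannot decrease $J$, so it suffices to bound $J$ at the root of $T^+$. Put $\gamma=\log D/D'$. Let $f(t)=\mathbb Ee^{\gamma J}-1$ for the root of this tree when it is run for time $t\le2L$.

Since $e^{-\gamma D'}=1/D$, every $J\ge0$ satisfies

$$e^{\gamma(J-D')_+}-1\le(e^{\gamma J}-1)/D.$$

The exponential formula for Poisson processes then gives

$$\log(1+f(t))\le\frac1D\int_0^tf(t')\,dt'+\alpha,\qquad\alpha:=2Lq\,n^\gamma. \tag{8}$$

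By (1),

$$\alpha e^{4L/D}=2pL^8\exp\Big(\frac{L\log D}{D'}+\frac{4L}D\Big)\le2L^{-4}.$$

We show that $f(t)\le2\alpha e^{2t/D}$. Truncate the tree at a finite height, and use induction on that height. If the bound holds for the children, the right side of (8) is at most $\alpha e^{2t/D}\le1$. The inequality $e^x-1\le2x$ on $[0,1]$ then gives the bound for the parent. Monotone convergence removes the truncation.

Thus $f(2L)\le4L^{-4}$. Since $\gamma\ge1/L$, Markov's inequality gives

$$\mathbb P(J_{\mathrm{root}}>1/L)\le\frac{f(2L)}{\gamma/L}\le4L^{-2}.$$

By (7), $\Pi_{\mathrm{root}}\le e^{2/L}$ w.h.p.

Proposition A.7 therefore applies w.h.p., with an error that is uniform over the scenes concerned. Average over the extra information of Section A.4.1, which determines $\boldsymbol\tau$ w.h.p. We find that $((G,\boldsymbol\tau),v^*)$ is within $o(1)$ of a product law whose second factor is uniform. The first factor is within $o(1)$ of the law of $(G,\boldsymbol\tau)$, so diffusion is perfectly anonymous. ∎

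### A.5 Proof of Corollary 5.1

For fixed $\theta$ we have $\log(1/p)=D-O(1)$, so $\Phi=(1+o(1))D^2/\log D$. The function $D^2/\log D$ is increasing for large $D$. At $D=c\log d_*$ it equals $(c^2+o(1))L$.

If $d\le d_*^{1-\varepsilon}$ and $d\to\infty$, then $\Phi\le((1-\varepsilon)^2+o(1))L$. Part 1 follows from Theorem 3.1. Theorem 3.2 gives a list of $o(n)$ nodes that contains the source w.h.p., which proves part 3.

If $d\ge d_*^{1+\varepsilon}$, then $L\log D/D\le((1+\varepsilon)^{-2}+o(1))D$ and $\log L=o(D)$. Condition (1) holds, and Theorem 4.1 gives part 2. ∎
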